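\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Relu}{\operatorname{ReLU}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\arch}{\mathfrak{a}}
\newcommand{\Prof}{\mathsf{P}}
\newcommand{\TE}{\mathsf{TE}}
\newcommand{\Sys}{\mathsf{S}}

\begin{document}
\title[The size of topological expressiveness]{On the size of the topological expressiveness of wide ReLU neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $F:\R^n\to\R$ be a feedforward ReLU neural network. Grigsby and Lindsey define the \emph{topological expressiveness} of an architecture to be the collection of homeomorphism types of its decision regions, and they show that it is restricted for narrow architectures. We determine its size for wide ones. For fixed $n,L\ge2$ with $(n,L)\ne(2,2)$, networks with $L$ hidden layers of width $w$ realize $w^{(c+o(1))w^2}$ homeomorphism types as $w\to\infty$, where
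\[c=(L-1)\big((n+\tfrac12)L-2\big).\]
The lower bound uses only bounded decision regions of generic, transversal networks, distinguished by one Betti number of each component. We also find the constant for layers of unequal but comparable widths, and it depends on their order. For one hidden layer and $n\ge3$ we determine the logarithm of the count within a factor $n/(n-1)+o(1)$. In the plane, with $L=1$ or $2$, that logarithm is $\Theta(w^L)$.
\end{abstract}

\maketitle

\section{Introduction}

A ReLU neural network $F:\R^n\to\R$ and a threshold $t$ divide the input space into two decision regions and a decision boundary:
\[Y_F(t)=F^{-1}((t,\infty)),\qquad N_F(t)=F^{-1}((-\infty,t)),\qquad B_F(t)=F^{-1}(\{t\}).\]
Grigsby and Lindsey \cite{GL} proposed studying an architecture through the homeomorphism types of its decision regions, which they call its \emph{topological expressiveness}. Their applications are obstructions. If $n\ge2$ and no hidden layer is wider than $n$, a nonempty decision region is unbounded. With one hidden layer of width $n+1$ and a transversal threshold, a decision region has at most one bounded component.

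To see how much room there is for further obstructions, we ask: \emph{How many homeomorphism types does an architecture express?}

We write $\arch=(n,n_1,\dots,n_L;1)$ for the fully connected architecture with $L$ hidden layers of widths $n_1,\dots,n_L$ and an affine output. Replacing $F$ by $-F$ exchanges the decision regions, so we consider only $Y_F(t)$. The \emph{Betti profile} of an open set $Y\subseteq\R^n$ is the multiset of the numbers $\beta_{n-1}(C)$, where $C$ runs over the components of $Y$. It records how many cavities each component has. We compare three counts:
\begin{itemize}
\item $\Prof(\arch)$ is the number of Betti profiles of bounded regions $Y_F(t)$, where $F$ is generic and transversal and $t$ is a transversal threshold, in the sense of \cite{GL};
\item $\TE(\arch)$ is the number of homeomorphism types of $Y_F(t)$, with no restriction on $F$ or $t$;
\item $\Sys(\arch)$ is the number of \emph{sign systems} (Definition \ref{def:sign}). A sign system records the combinatorics of the bent hyperplane arrangement together with the decision boundary.
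\end{itemize}
We will see that $\Prof\le\TE\le\Sys$. The number of homotopy types lies between $\Prof$ and $\TE$. Our main result says that, for wide networks, these counts agree on the logarithmic scale.

\begin{theorem}\label{thm:deep}
Fix $n\ge2$ and $K\ge1$. Let $w$ be sufficiently large, let $2\le L\le w^{1/10}$ with $(n,L)\ne(2,2)$, and suppose that $w/K\le n_l\le w$ for all $l$. Then each of $\log\Prof(\arch)$, $\log\TE(\arch)$ and $\log\Sys(\arch)$ equals
\[\sum_{l=2}^{L}(nL+L-l-1)\,n_{l-1}n_l\,\log w\;+\;O\big(L^2w^2\log(L\log w)\big).\]
The implied constant depends only on $n$ and $K$.
\end{theorem}

The error is of lower order whenever $\log L=o(\log w)$, and in particular at every fixed depth. For example, $(3,w,w;1)$ expresses $w^{(5+o(1))w^2}$ homeomorphism types.

The theorem says that a weight entering layer $l$ contributes $nL+L-l-1$ base-$w$ digits to the topology. These digits have three sources. The network has about $w^{nL}$ places for a cavity, shared among about $w^2$ weights, which gives $nL-2$ digits. Each of the $L-l$ later layers exposes one more by folding. The last digit comes from the order in which the neurons of layer $l$ switch on.

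Since the constant is exact at fixed depth, it separates architectures with the same layers and asymptotically the same number of parameters.

\begin{corollary}
Fix $n\ge2$. As $w\to\infty$, all but a fraction $w^{-(1+o(1))w^2}$ of the homeomorphism types expressed by $(n,2w,w,w;1)$ are not expressed by $(n,w,w,2w;1)$.
\end{corollary}

Indeed, the two constants are $9n-1$ and $9n-2$. We also treat the remaining depths and dimensions $n\ge2$.

\begin{theorem}\label{thm:shallow}
Fix $n\ge3$ and let $\arch=(n,w;1)$. As $w\to\infty$,
\[(n^2-1-o(1))\,w\log w\le\log\Prof(\arch)\le\log\Sys(\arch)\le(n^2+n+o(1))\,w\log w.\]
\end{theorem}

\begin{theorem}\label{thm:plane}
Let $n=2$, and let $\arch$ have $L\in\{1,2\}$ hidden layers of width $w$. Then $\log\Prof(\arch)$ and $\log\TE(\arch)$ are $\Theta(w^L)$.
\end{theorem}

Thus the exception in Theorem \ref{thm:deep} is necessary. We do not determine the exact constants in Theorems \ref{thm:shallow} and \ref{thm:plane}.

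Earlier quantitative work on decision regions concerns the Betti numbers of a single region \cite{BS,GS,EG}. The closest is that of Ergen and Grillo \cite{EG}, who give upper and lower bounds for ReLU networks. For fixed $n$ and $L$, their upper bounds leave only polynomially many possible Betti vectors, so Betti vectors cannot detect the growth found here. Basu and Vorobjov \cite{BV} bound the number of homotopy types in a general semialgebraic family. Applied with one polynomial for each neuron and activation pattern, their theorem bounds its logarithm by $O(w^3)$ for fixed $n$ and $L$. Analogous counting problems have been studied for configurations and polytopes \cite{GP,Alon} and for real plane curves \cite{OK}.

Several of our tools are borrowed. We count activation patterns layer by layer and extract digits from weights, as in the VC-dimension bounds of \cite{BMM,BHLM}. The upper bound in \cite{BHLM} already gives early parameters more weight than late ones. The reduction to a few tight polynomial equations is standard in real algebraic geometry \cite{BPR}, and sign vectors were used to describe the canonical polyhedral complex by Masden \cite{Masden}. Folding comes from \cite{MPCB}, and squaring by zigzags from \cite{Yarotsky}. Counting the grid points below a mixed-radix linear form appears in \cite[Example 1]{BV}. The work here is to read almost every weight at full precision from the topology alone, and to prove an upper bound with the same constant.

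Sections \ref{sec:fans} and \ref{sec:upper} prove the upper bounds. Section \ref{sec:hist} shows how a decision region can record a histogram. We prove Theorem \ref{thm:deep} in Section \ref{sec:deep}, and Theorems \ref{thm:shallow} and \ref{thm:plane} in Section \ref{sec:rest}. Throughout, $[m]=\{1,\dots,m\}$, and PL means continuous and piecewise affine with finitely many pieces.

\section{Sign vectors and polyhedral fans}\label{sec:fans}

Absorb the threshold into the output bias, and let $\theta\in\R^D$ be the parameter vector. Introduce a coordinate $x_0$ and multiply every bias by $x_0$. The pre-activations and the output become positively homogeneous functions on $\R^{n+1}$, and we recover the network at $x_0=1$.

The \emph{walls} $z_j$ are the following functions, in this order: the coordinates $x_0,\dots,x_n$; the hidden pre-activations, layer by layer; and the output.

\begin{definition}\label{def:sign}
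The \emph{sign vector} of $x\in\R^{n+1}$ lists the signs of the walls at $x$. The \emph{sign system} $\Sigma(\theta)$ is the set of sign vectors that occur. A \emph{class} is the set of points with a given sign vector.
\end{definition}

We use the same terms for initial segments of the list of walls. Write $s'\le s$ if $s'_j\in\{0,s_j\}$ for all $j$. Given $s$, define the \emph{formal wall} $z_j^s$ by replacing each ReLU of an earlier layer by the identity if its sign in $s$ is $+$, and by zero otherwise. This is a linear form in $x$, whose coefficients are integer polynomials in $\theta$ of degree at most $L+1$.

\begin{lemma}\label{lem:fan}
For any initial segment of the walls that contains the coordinates, the classes are the relative interiors of the cones of a complete pointed polyhedral fan, with face order $\le$. The next wall is linear on each cone. Moreover, networks with the same sign system have homeomorphic decision regions.
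\end{lemma}

\begin{proof}
By induction on layers, $x$ has sign vector $\le s$ if and only if $\operatorname{sign}z_j^s(x)\in\{0,s_j\}$ for all $j$. In that case the actual and formal walls agree at $x$, and this includes the next wall. This describes the closure of a nonempty class as a polyhedral cone, whose faces are the closures of the smaller classes. The coordinate walls make the cones pointed.

Two fans with the same sign system have the same face poset. Their barycentric subdivisions give a positively homogeneous homeomorphism of $\R^{n+1}$ that preserves sign vectors. Restrict it to the space of rays with $x_0>0$, which is $\R^n$.
\end{proof}

In particular $\TE\le\Sys$. Next we attach to each $\theta$ a family of polynomials that detects its sign system.

Let $\rho$ be a ray of the fan defined by all the non-output walls. A \emph{mark} of $\theta$ at $\rho$ is a pair $\mu=(s,I)$. Here $s$ lists the signs on $\rho$ of the coordinates and of layers $1,\dots,L-1$, and $I$ is a set of $n$ non-output walls that vanish on $\rho$. The \emph{hidden polynomials} of $\mu$ are
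\[p_{\mu,j}=\det\big((z_i^s)_{i\in I},\,z_j^s\big),\qquad j\text{ a non-output wall}.\]
They depend only on $\mu$.

Let $c$ be the first coordinate wall with $s_c\neq0$. Suppose that $p_{\mu,c}(\theta)\ne0$, which says that the forms indexed by $I$ are independent. Then $\mu$ determines $\rho$, and Cramer's rule gives
\begin{equation}\label{eq:cramer}
z_j/z_c=p_{\mu,j}(\theta)/p_{\mu,c}(\theta)\quad\text{on }\rho .
\end{equation}
In this case we also attach an \emph{output polynomial} to $\mu$. It is the same determinant with the formal output as its last row, formed using the signs of all hidden layers on $\rho$. It too satisfies \eqref{eq:cramer}. By \eqref{eq:cramer}, the output polynomial is determined by $\mu$ and the signs at $\theta$ of the hidden polynomials of $\mu$.

Let $\mathcal P(\theta)$ be the set of all polynomials attached to marks of $\theta$. Their degrees are at most $d=(n+1)(L+1)$.

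\begin{lemma}\label{lem:sep}
If $\Sigma(\theta)\ne\Sigma(\theta')$, then some $p\in\mathcal P(\theta)\cap\mathcal P(\theta')$ has different signs at $\theta$ and $\theta'$.
\end{lemma}

\begin{proof}
Let $j$ be the first wall at which the truncated sign systems differ. It is not a coordinate. The walls before $j$ define two fans with the same sign vectors. The signs that a linear function takes on the relative interior of a pointed cone are determined by its signs on the extreme rays. Hence the two fans have rays $\rho,\rho'$ with the same sign vector on which $z_j$ has different signs. These remain rays when further walls are added.

The line through $\rho$ is cut out by the formal walls before $j$ that vanish on $\rho$. Choose $n$ of them, indexed by $I$, that are independent at $\theta$. Then $I$ gives marks $\mu$ at $\rho$ and $\mu'$ at $\rho'$. Formal walls up to $j$ depend only on signs before $j$, so $p_{\mu,c}=p_{\mu',c}$. If this polynomial has different signs at $\theta$ and $\theta'$, we are done. Otherwise it is nonzero at both. The determinant belonging to wall $j$ then lies in both families, and it has different signs by \eqref{eq:cramer}.
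\end{proof}

\section{Counting sign systems}\label{sec:upper}

We use two classical bounds for real polynomials of degree at most $e$ in $v$ variables.
\begin{itemize}
\item A list of $u\ge v$ such polynomials has at most $(8\mathrm e\,e\,u/v)^v$ sign patterns in $\{-,0,+\}^u$, where $\mathrm e$ is Euler's number \cite{Warren,PR}.
\item The common zero set of any number of them has at most $(2e)^v$ connected components \cite{Milnor}.
\end{itemize}
Let $D_l$ be the number of parameters in layers $1,\dots,l$.

\begin{proposition}\label{prop:upper}
If $n\ge2$ and all $n_l\le w$, then for a constant $C=C(n)$,
\[\Sys(\arch)\le D^{-D}\,(CL^3w)^{(nL+1)D+D_1+\dots+D_{L-1}}.\]
The same bound holds when some parameters are fixed at integer values and only the free ones are counted.
\end{proposition}

\begin{proof}
Choose one parameter vector $\theta_\alpha$ for each sign system. For every $p\in\bigcup_\alpha\mathcal P(\theta_\alpha)$ choose numbers $0<\delta_p<\varepsilon_p$ smaller than every nonzero $|p(\theta_\alpha)|$. Make all these numbers algebraically independent over $\mathbb Q$. Let $C_\alpha\subseteq\R^D$ be defined by one constraint for each $p\in\mathcal P(\theta_\alpha)$:
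\[p\ge\varepsilon_p,\qquad |p|\le\delta_p,\qquad\text{or}\qquad p\le-\varepsilon_p,\]
according as $p(\theta_\alpha)$ is positive, zero or negative. The set $C_\alpha$ is closed and contains $\theta_\alpha$. By Lemma \ref{lem:sep}, these sets are pairwise disjoint.

Choose $\theta^*_\alpha\in C_\alpha$ at which as many constraints as possible are tight. At most $D$ are tight, because any $D+1$ rational polynomials in $D$ variables are algebraically dependent. Let $Z_\alpha$ be the component through $\theta_\alpha^*$ of the algebraic set defined by the tight equations. By maximality, all other constraints are strict at each point of $Z_\alpha\cap C_\alpha$. This intersection is therefore open and closed in $Z_\alpha$, so $Z_\alpha\subseteq C_\alpha$. It suffices to count the possible sets $Z_\alpha$.

Choose a set $Q$ of $q\le D$ marks of $\theta_\alpha$ such that each tight polynomial is attached to one of them. We first count the possibilities for $Z_\alpha$ given $Q$.

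Record the position at $\theta_\alpha^*$ of each hidden polynomial $p$ of $Q$ relative to $\pm\delta_p$ and $\pm\varepsilon_p$. This is a sign pattern of at most $4D(Lw+n+1)$ polynomials of degree at most $d$ in $D$ variables, so there are at most $(CL^2w)^D$ possibilities. The record gives the tight hidden equations. It also gives the signs of the hidden polynomials at $\theta_\alpha$, and hence the output polynomials of $Q$. There are at most $5^D$ choices for the tight output equations, and then at most $(2d)^D$ choices of component. So each $Q$ gives at most $(CL^3w)^D$ sets $Z_\alpha$.

It remains to count ordered $q$-tuples of marks belonging to a common parameter vector. Choose the coordinate signs in at most $3^{(n+1)q}$ ways. On each ray take the point whose first nonzero coordinate is $\pm1$. These points are described by $nq$ variables.

Suppose the signs in the layers before $l$ have been chosen at all $q$ points. The pre-activations of layer $l$ are then at most $qw$ polynomials of degree at most $l+1$ in $nq+D_l$ variables. They have at most $(CLw)^{nq+D_l}$ sign patterns. We do this for $l=1,\dots,L-1$, and then choose the sets $I$ in at most $(CLw)^{nq}$ ways.

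Put $X=(CLw)^{nL}$, enlarging $C$ so that it absorbs the coordinate signs and $X\ge D$. The number of sets $Q$ is at most
\[(CLw)^{D_1+\dots+D_{L-1}}\sum_{q\le D}\frac{X^q}{q!}\le(CLw)^{D_1+\dots+D_{L-1}}\Big(\frac{\mathrm eX}{D}\Big)^D.\]
Multiplying the two bounds proves the proposition. Fixing parameters at integer values does not affect the argument.
\end{proof}

\section{Histograms and Betti profiles}\label{sec:hist}

For odd $M$, let $Z_M:\R\to\R$ be the zigzag that takes the values $0,1,0,\dots,1$ at $0,\frac1M,\frac2M,\dots,1$, is affine between these points, and is the identity outside $[0,1]$. Then $Z_M\circ Z_{M'}=Z_{MM'}$. Put $\omega(y)=\min\{|2y-1|,\,2-y\}$.

\subsection{Recording a histogram}
Let $n\ge2$, and fix the following data:
\begin{itemize}
\item finite sets $\mathcal A_1,\dots,\mathcal A_n$ of consecutive integers, whose product is the set of \emph{addresses};
\item odd integers $M_1,\dots,M_n$, with $R=M_1\cdots M_n-1\geq1$;
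\item an odd number $J$ of \emph{windows} $[c_\iota,c_\iota+Rd_\iota)$, each divided into $R$ half-open \emph{bins} of length $d_\iota$.
\end{itemize}
Unused windows may be added to make $J$ odd. The \emph{histogram} of a function $T:\R^n\to\R$ lists, for each bin, the number of addresses $p$ with $T(p)$ in that bin.

Choose a PL function $\psi_i$ with at most $2J$ breakpoints such that
\[\psi_i\Big(\frac{(\iota-1)M_i+\nu+\frac12}{JM_i}\Big)=\frac{c_\iota}n+d_\iota\,\nu\,M_1\cdots M_{i-1}\qquad(\iota\in[J],\ 0\le\nu<M_i).\]
For $\delta,\varepsilon,\Lambda>0$, put $y_i=\dist(x_i,\mathcal A_i)/\delta$ and $\varphi_i=\omega(Z_{JM_i}(y_i))$, and define
\begin{equation}\label{eq:F}
F=\Lambda\sum_i\varphi_i+\sum_i\psi_i(y_i)-T-\varepsilon .
\end{equation}

\begin{proposition}\label{prop:hist}
For every PL function $T$, the numbers $\delta,\varepsilon,\Lambda$ can be chosen so that:
\begin{enumerate}
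\item $F(x)\le C-c|x|$ for some $C,c>0$;
\item for all $t$ near $0$, the Betti profile of $Y_F(t)$ determines the histogram of $T$, by a rule that does not depend on $T$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\delta\le1/(2n+4)$. As a function of $x_i$, the function $\varphi_i$ is strictly monotone between consecutive local extrema and tends linearly to $-\infty$ at both ends. Its local maxima have value $1$. Its local minima are of two kinds:
\begin{itemize}
\item the \emph{probes}, where $JM_iy_i\in\{\frac12,\frac32,\dots,JM_i-\frac12\}$ and $\varphi_i=0$;
\item the \emph{separators}, halfway between consecutive points of $\mathcal A_i$, where $\varphi_i\le-n$.
\end{itemize}
A \emph{probe point} is a point all of whose coordinates are probes.

The multiset $\mathcal V$ of values of $\sum_i\psi_i(y_i)$ at the probe points around an address is independent of the address and of $\delta$. It contains every endpoint of every bin, as one sees by using the same $\iota$ in all coordinates. Let $h(s)$ be the number of elements of $\mathcal V$ that are at most $s$.

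Choose $\varepsilon$ so that, for every address $p$, no element of $\mathcal V$ lies in $(T(p),T(p)+2\varepsilon]$. Choose $\delta$ so small that $|T-T(p)|<\varepsilon$ at the probe points around $p$. Then $F$ is negative at exactly $h(T(p))$ of these points and positive at the others, whatever $\Lambda$ is.

Call a point a \emph{grid point} if each coordinate is a local extremum of the corresponding $\varphi_i$. The terms of \eqref{eq:F} other than the first are Lipschitz. So for large $\Lambda$, statement (1) holds, and $F$ is strictly monotone in each $x_i$ in the same sense as $\varphi_i$. Also $F<0$ at grid points with a separator coordinate, and $F>0$ at the remaining grid points that are not probe points. These signs persist for $F-t$ when $t$ is near $0$.

Form a cubical grid with one cell for each grid point, taking a vertex in direction $i$ for each local maximum of $\varphi_i$ and an edge for each local minimum. Let $\mathcal K$ be the subcomplex of cells whose grid point lies in $Y_F(t)$. We claim that $Y_F(t)\simeq\mathcal K$.

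Cut $\R^n$ into closed boxes at all the local minima of all the $\varphi_i$. The boxes correspond to the vertices of the cubical grid, and a nonempty intersection of boxes corresponds to a cell. On such an intersection, $F$ increases along every segment toward the grid point of that cell. So $Y_F(t)$ meets the intersection exactly when the cell lies in $\mathcal K$, and then it meets it in a star-shaped set. The same statements hold for $\mathcal K$ and its cover by unit cubes centered at the vertices of the grid. The nerve theorem \cite[Theorem 10.6]{Bjorner} proves the claim.

The complex $\mathcal K$ has one component for each address $p$. This component is a solid box with $h(T(p))$ open $n$-cubes removed, so its $(n-1)$st Betti number is $h(T(p))$. Finally, for $v\in\mathcal V$ we have $T(p)\ge v$ if and only if $h(T(p))\ge h(v)$. This recovers the histogram.
\end{proof}

\subsection{Passing to generic, transversal networks}
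The networks we construct are degenerate, so we must check that their decision regions survive perturbation.

\begin{lemma}\label{lem:stable}
Suppose that the network $F=F_\theta$ satisfies $F(x)\le C-c|x|$ with $c>0$. For all but finitely many $t$, and all $\theta'$ sufficiently near $\theta$, the region $Y_{F_{\theta'}}(t)$ is bounded and homotopy equivalent to $Y_F(t)$.
\end{lemma}

\begin{proof}
Consider the classes in $\R^n$ of the non-output walls. Exclude the values of $F$ on the classes where it is constant. For $x\in B_F(t)$, choose a direction $\xi_x$ parallel to the class of $x$ along which $F$ has derivative $1$.

Keep the states of the neurons whose pre-activations are nonzero at $x$, and assign arbitrary states to the others. Each resulting affine function agrees with $F$ on the class of $x$, so its $\xi_x$-derivative is $1$. Near $(x,\theta)$, every affine piece of $F_{\theta'}$ is one of these functions with $\theta$ replaced by $\theta'$. Its $\xi_x$-derivative therefore exceeds $1/2$.

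Since $B_F(t)$ is compact, a partition of unity gives $\eta>0$ and a compactly supported smooth vector field with the following property. For all $\theta'$ near $\theta$, the function $F_{\theta'}$ is nondecreasing along the flow, and increases at rate at least $1/2$ on $\{|F-t|\le\eta\}$.

We have $|F_{\theta'}(x)-F(x)|=O(|\theta'-\theta|)(1+|x|)$. So for $\theta'$ near $\theta$, both decision regions contain $\{F\ge t+\eta/2\}$ and lie in $\{F>t-\eta/2\}$. Both are forward invariant, and the time-$2\eta$ map sends each into the other. The flow shows that these two maps are homotopy inverses.
\end{proof}

Almost every network is generic and transversal \cite[Theorem 3]{GL}, and all but finitely many thresholds are transversal for a given network \cite[Section 5]{GL}. A small change of threshold is a small change of output bias. We obtain:

\begin{corollary}\label{cor:hist}
Fix the addresses, the $M_i$ and the windows. Suppose that $\arch$ computes \eqref{eq:F} for all $\delta,\varepsilon,\Lambda$ and all $T$ in some family. Then $\Prof(\arch)$ is at least the number of histograms of that family.
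\end{corollary}

\subsection{Recovering labels}
A histogram forgets which address gave which value. The next lemma shows that a rough labeled reading repairs most of this loss.

\begin{lemma}\label{lem:label}
Let $H\ge1$, and let $\Psi$ be a function on $[R]^N$. Suppose that $\Psi(f)=\Psi(f')$ implies that $f'$ is a rearrangement of $f$ and $\max_i|f_i-f_i'|\le H$. Then $\Psi$ takes at least $R^N(1+3NH/R)^{-N}$ values.
\end{lemma}

\begin{proof}
Let $\nu_i(f)$ be the number of $j$ with $|f_j-f_i|\le H$. The fiber through $f$ has at most $\prod_i\nu_i(f)$ elements. For uniformly random $f$ we have $\mathbb E\nu_i\le1+3NH/R$. By two applications of Jensen's inequality, the number of fibers is at least
\[R^N\,\mathbb E\prod_i\nu_i^{-1}\ge R^N\exp\Big(-\sum_i\mathbb E\log\nu_i\Big)\ge R^N\prod_i(\mathbb E\nu_i)^{-1}.\qedhere\]
\end{proof}

\section{Networks with at least two hidden layers}\label{sec:deep}

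A \emph{signal at layer $l$} is an affine combination of the outputs of that layer, where layer $0$ is the input. If $u$ is a signal at layer $l-1$ and $g$ is a PL function with $b$ breakpoints, then $g(u)$ is a signal at layer $l$ at a cost of $b+2$ neurons. In particular, carrying a signal through a layer costs two neurons. Signals at the same layer can be combined linearly at no cost. Unneeded neurons are given zero weights.

Assume the hypotheses of Theorem \ref{thm:deep}. They imply $nL\ge6$ and $(n-1)L\ge3$. Choose odd integers
\[r=L\log w+O(1),\qquad k=w/r^2+O(1).\]
Then $k\ge w^{0.79}$ for large $w$. We will use
\begin{equation}\label{eq:cost}
O(Lw/r+rLk+L\sqrt w)=O(w/\log w)
\end{equation}
\emph{auxiliary} neurons in each layer. This leaves $m_l=n_l-O(w/\log w)$ \emph{storage} neurons in layer $l$.

\subsection{Addresses and probes}
Let $\mathcal A_1=\mathcal A_2=[A]$, where $A=O(Lw)$ is a multiple of $r$ and $A\ge4Lw$. Let $\mathcal A_i=\{0\}$ for $i\ge3$. Take $J=O(L)$ and
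\[M_1=M_2=k^{L-1},\qquad M_i=k^L\ \ (i\ge3),\qquad\text{so that}\quad R=k^{nL-2}-1 .\]
Note that
\begin{equation}\label{eq:room}
R\ge w^3,\qquad R\ge w^2k^{L-2},\qquad w^4/R=O(r^8).
\end{equation}

We check that $\varphi_i$ and $\psi_i(y_i)$ are signals at layer $L$ within the budget \eqref{eq:cost}. For $i\ge3$, compute $Z_{Jk}(y_i)$ and $\psi_i(y_i)$ in layer $1$.

For $i=1,2$, split $[A]$ into runs of $r$ consecutive integers. In layer $1$ compute the distance $u$ from $x_i$ to the set of centers of the runs, at cost $O(A/r)$. Then
\[\dist(x_i,[A])=\dist\big(u,\{0,1,\dots,\tfrac{r-1}2\}\big).\]
So $Z_{Jk}(y_i)$ and $\psi_i(y_i)$ are signals at layer $2$, at cost $O(rJk)$.

In both cases, apply $Z_k$ to the zigzag in each remaining layer, and compose the last operation with $\omega$. This gives $\varphi_i$. It remains to construct $T$ as a signal at layer $L$. It will depend only on $x_1$ and $x_2$, and only its values at addresses matter.

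For $2\le l\le L$ and $p\in[4]$, the \emph{zone} $(l,p)$ consists of the addresses
\[x_1=(L-l)w+a,\qquad x_2=(4(l-2)+p-1)w+b,\qquad a\in[m_{l-1}],\ b\in[m_l].\]
Different zones have disjoint $x_2$-ranges, and the $x_1$-range of a zone depends only on $l$. Three kinds of functions on the addresses are inexpensive.
\begin{enumerate}
\item[(A)] A sum $g_1(x_1)+g_2(x_2)$, where each $g_i$ is affine on each of $O(L)$ intervals of integers, is a signal at any hidden layer at cost $O(L)$. Carry the inputs forward and interpolate.
\item[(B)] A function that is affine on each zone and constant on the other addresses is a signal at layer $2$ at cost $O(L)$. Indeed, let $\chi_1(x_1),\chi_2(x_2)$ indicate the two ranges of a zone, and let $g$ be affine and nonnegative on the addresses. For large $C$, the function $\Relu(g-C(2-\chi_1-\chi_2))$ equals $g$ on the zone and $0$ at other addresses.
\item[(C)] The product of $x_i^2$ with the indicator of an interval of at most $w$ integers is a signal at layer $2$ at cost $O(\sqrt w)$. Indeed, let $s=\lceil\sqrt w\rceil$ and $\rho=\dist(x_i,s\mathbb Z)$. Then $x_i^2+\rho(s-\rho)$ is the PL interpolant of $x_i^2$ at $s\mathbb Z$. In layer $1$ compute this interpolant and $\rho$, both cut off to zero at integers outside the interval. In layer $2$ interpolate $\rho(s-\rho)$ at the integers $0,\dots,s$.
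\end{enumerate}

\subsection{Storing the data}
For each $2\le l\le L$, $a\in[m_{l-1}]$ and $b\in[m_l]$, choose arbitrarily
\[\text{a permutation }\pi^l_a\text{ of }[m_l],\qquad d^l_{ab}\in[k^{L-l}],\qquad f^l_{ab}\in[R].\]
Let $e^l_{ab}\in(0,1)$ be the point of the $d^l_{ab}$th monotone piece of $Z_{k^{L-l}}$ on $[0,1]$ at which
\[Z_{k^{L-l}}(e^l_{ab})=(f^l_{ab}-\tfrac12)/R .\]
Put $e^l_{a0}=0$ and $\eta=1/(4w)$. For $j\in[m_l]$ define
\[V^l_{ja}=\pi^l_a(j)+\eta\big(e^l_{a,\pi^l_a(j)}-e^l_{a,\pi^l_a(j)-1}\big).\]

\begin{lemma}\label{lem:storage}
The storage neurons $h^l_j$, for $l\in[L]$ and $j\in[m_l]$, can be given the following values and sums, using $O(L)$ auxiliary neurons per layer:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c}
\text{zone}&h^l_j&\sum_jh^l_j\\ \hline
(l+1,p)&\Relu(a+1-j)&a(a+1)/2\\
(l,1)&\Relu\big(4w(b+\frac12-j)-V^l_{ja}\big)&2wb^2-\sum_{j\le b}V^l_{ja}\\
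(l,p),\ p\ge2&\Relu\big(b+\frac12-V^l_{ja}\big)&b^2/2-\eta e^l_{ab}\\
\text{other zones}&0&0
\end{array}
\]
Rows that refer to nonexistent zones are omitted.
\end{lemma}

\begin{proof}
For $l=1$, take $h^1_j=\Relu(x_1-(L-2)w+1-j)$.

Let $l\ge2$. The square matrix $(\Relu(a+1-j))_{j,a\in[m_{l-1}]}$ is triangular with unit diagonal. So there is a matrix $W$ with $(Wh^{l-1})_j=V^l_{ja}$ on the zones $(l,p)$. Give $h^l_j$ the pre-activation
\[-(Wh^{l-1})_j+\alpha+j\beta,\]
where $(\alpha,\beta)$ equals
\begin{itemize}
\item $(a+1,-1)$ on the zones $(l+1,p)$, where $h^{l-1}=0$;
\item $(4w(b+\frac12),-4w)$ on the zone $(l,1)$;
\item $(b+\frac12,0)$ on the other zones $(l,p)$;
\item $(-C,0)$, with $C$ large, on all remaining zones.
\end{itemize}
Both $\alpha$ and $\beta$ can be taken of the form (A). This gives the middle column.

In zone $(l,1)$, the active neurons are those with $j\le b$. In the other zones $(l,p)$, they are those with $\pi^l_a(j)\le b$, and the terms involving $e$ telescope. Since $\sum_{i\le b}(b+\frac12-i)=b^2/2$, the last column follows.
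\end{proof}

Each quadratic term in the last column depends on just one input coordinate, and is supported on a range of that coordinate belonging only to the zones in its row. By (A) and (C), we can subtract these terms, rescale, and add a constant on one zone. For each $l\ge2$ this gives a signal $S_l$ at layer $l$ that equals
\[\eta^{-1}\sum_{j\le b}V^l_{ja},\qquad 2+e^l_{ab},\qquad e^l_{ab},\qquad e^l_{ab}\]
on the zones $(l,1),\dots,(l,4)$ respectively, and vanishes on all other zones. The total auxiliary cost is $O(L\sqrt w)$ per layer.

Define $U_2=S_2$ and $U_l=Z_k(U_{l-1})+S_l$. The map $Z_k$ fixes $0$ and all numbers greater than $1$. Hence, on the four zones of index $l$, the signal $U_L$ equals
\[\eta^{-1}\sum_{j\le b}V^l_{ja},\qquad 2+e^l_{ab},\qquad (f^l_{ab}-\tfrac12)/R,\qquad (f^l_{ab}-\tfrac12)/R .\]

\subsection{Reading the data}
We obtain $T$ by adding to $U_L$ a function of type (B). Each zone is assigned its own window. Constant shifts, which we suppress below, make these windows disjoint. A large negative constant puts the addresses outside the zones below all windows. The windows do not depend on the data.

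\smallskip
\emph{Zone $(l,1)$.} Add $\eta^{-1}(a-1)w^2$. Then $\eta T$ is within $1/4$ of the integer
\[(a-1)w^2+\sum_{j\le b}\pi^l_a(j)\in[w^3].\]
Use bins of length $\eta^{-1}$ centered at the multiples of $\eta^{-1}$. The displayed integers increase with $(a,b)$ in lexicographic order. So the histogram determines all these partial sums, and hence every $\pi^l_a$.

\emph{Zone $(l,2)$.} Arrange that $T=(a-1)w+(b-1)+e^l_{ab}$. Bins of length $k^{-(L-l)}$ determine every $d^l_{ab}$.

\emph{Zone $(l,3)$.} Arrange that $T=(a-1)w+(b-1)+(f^l_{ab}-\frac12)/R$. Bins of length $1/\lfloor R/w^2\rfloor$ determine every $f^l_{ab}$ to within $H=2w^2$.

\emph{Zone $(l,4)$.} Keep $T=(f^l_{ab}-\frac12)/R$. Bins of length $1/R$ determine the multiset of the $f^l_{ab}$.
\smallskip

By \eqref{eq:room}, $R$ bins suffice in each case. All the auxiliary neurons fit within \eqref{eq:cost}.

\begin{proof}[Proof of Theorem \ref{thm:deep}]
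Put $N_l=m_{l-1}m_l$. The histograms of zones $(l,3)$ and $(l,4)$ depend only on $f^l$, and together they satisfy the hypothesis of Lemma \ref{lem:label}. By Corollary \ref{cor:hist},
\[\Prof(\arch)\ge\prod_{l=2}^L(m_l!)^{m_{l-1}}\;k^{(L-l)N_l}\Big(\frac{R}{1+6w^4/R}\Big)^{N_l}.\]
Now $\log k=\log w-O(\log r)$ and $N_l=n_{l-1}n_l-O(w^2/\log w)$. Using \eqref{eq:room}, we get
\[\log\Prof(\arch)\ge\sum_{l=2}^L\big(1+(L-l)+(nL-2)\big)n_{l-1}n_l\log w-O(L^2w^2\log r).\]

For the upper bound, apply Proposition \ref{prop:upper}. We have $D=\sum_{l\ge2}n_{l-1}n_l+O(Lw)$ and $\log D\ge2\log w-O(1)$. A weight entering layer $l$ is counted $L-l$ times in $D_1+\dots+D_{L-1}$. Hence
\[\log\Sys(\arch)\le\sum_{l=2}^L\big((nL+1)+(L-l)-2\big)n_{l-1}n_l\log w+O(L^2w^2\log L).\]
The two main terms agree, and $\Prof\le\TE\le\Sys$.
\end{proof}

\section{One hidden layer, and the plane}\label{sec:rest}

With one hidden layer there is no matrix of size $w\times w$ in which to store data. We instead perturb a family of parallel hyperplanes, and read one affine function in each slab between them.

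\begin{proof}[Proof of Theorem \ref{thm:shallow}]
Positive rescaling of neurons preserves the sign system, so we may take the output weights in $\{-1,0,1\}$. For each of the $3^w$ choices, apply Proposition \ref{prop:upper} with $D=(n+1)w+1$. This gives $\log\Sys(\arch)\le n(n+1)w\log w+O(w)$.

For the lower bound, let $q=\sqrt w+O(1)$ be a multiple of $4$, and put $u=x_1+qx_2$. Take
\[\mathcal A_1=\{0,\dots,2q-1\},\qquad\mathcal A_2=\{-1,\dots,\lceil2w/q\rceil\},\qquad\mathcal A_3=\{0,1,2,3\},\]
and $\mathcal A_i=\{0,1\}$ for $i\ge4$. Let $J=O(1)$. Choose odd $M_1,M_2\sim\sqrt w/\log w$ and odd $M_i\sim w/\log w$ for $i\ge3$. Then $R\sim w^{n-1}/(\log w)^n$, and all the $\varphi_i$ and $\psi_i(y_i)$ together cost $O(w/\log w)$ neurons. We will use $O(\sqrt w)$ further auxiliary neurons, leaving $m=w-O(w/\log w)$ for storage.

Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis. For $j\in[m]$, let $p_j$ be the address with $u=2j$, $0\le x_1<q$ and $x_3=\dots=x_n=0$. The set
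\[B_j=\{p_j,\ p_j+\mathbf e_1,\ p_j+q\mathbf e_1-\mathbf e_2,\ p_j+\mathbf e_3,\dots,p_j+\mathbf e_n\}\]
is an affine basis of $\R^n$. On $B_j$ and $B_j+2\mathbf e_3$ we have $u\in\{2j,2j+1\}$.

Define the \emph{type} of an address to be $(x_1\bmod2,\lfloor x_1/q\rfloor,x_3,\dots,x_n)$. The points of $B_j\cup(B_j+2\mathbf e_3)$ have $2(n+1)$ distinct types, independent of $j$. Each type has exactly one address with $u\in\{2j,2j+1\}$.

Given $f\in[R]^{(n+1)m}$, let $\alpha_j$ be the affine function whose values on $B_j$ are $(f_i-\frac12)/R$, where $f_i$ runs over the $j$th group of $n+1$ entries. Put $\alpha_0=0$. For small $\eta>0$, consider
\[\sum_{j=1}^m(-1)^j\Relu\Big(u-2j+\tfrac12+(-1)^j\eta(\alpha_j-\alpha_{j-1})\Big).\]
At an address with $u\in\{2j,2j+1\}$, exactly the first $j$ neurons are active. The sum there equals
\[\eta\alpha_j-\frac u2+\begin{cases}(u-2j)/2,&j\text{ even},\\ (1-u+2j)/2,&j\text{ odd}.\end{cases}\]
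The last term depends only on $u\bmod4=x_1\bmod4$. So $O(q)$ auxiliary neurons give a signal that equals $\alpha_j$ at these addresses.

To obtain $T$, add three further signals.
\begin{itemize}
\item Add $5\Relu(u+C(x_3-2))$ with $C>2m+1$. This vanishes on $B_j$. On $B_j+2\mathbf e_3$ it equals $10j$ plus a constant depending on the type.
\item Add a sum of functions of single coordinates that depends only on the type and shifts the different types to disjoint ranges, independent of $f$. A mixed-radix expression with a large base does this at cost $O(q)$.
\item Subtract a large multiple of $\Relu(2-u)+\Relu(u-2m-1)$. This puts all addresses outside the slabs below every window.
\end{itemize}

For each type in $B_j$, use a window of length $1$. These windows determine the multiset of entries of $f$.

On $B_j+2\mathbf e_3$ we have $-2<\alpha_j<3$. So for each of its types, the values of $T$ increase with $j$ and fit in a window of length $10m$. These windows determine each $\alpha_j$ on $B_j+2\mathbf e_3$ to within $10m/R$. For $x\in B_j$,
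\[\alpha_j(x)=\alpha_j(x+2\mathbf e_3)-2\big(\alpha_j(p_j+3\mathbf e_3)-\alpha_j(p_j+2\mathbf e_3)\big).\]
Hence the histogram determines every entry of $f$ to within $H=50m$.

Apply Lemma \ref{lem:label} with $N=(n+1)m$. Since $n\ge3$, we have $NH/R=O((\log w)^n)$. Corollary \ref{cor:hist} now gives
\[\log\Prof(\arch)\ge(n+1)(n-1)\,w\log w-O(w\log\log w).\qedhere\]
\end{proof}

In the plane, the topology itself imposes a stronger limit than the number of parameters does.

\begin{proof}[Proof of Theorem \ref{thm:plane}]
Each hidden layer cuts each class in $\R^2$ into $O(w^2)$ classes, so there are $O(w^{2L})$ classes in all. They are convex, and both $Y=Y_F(t)$ and its complement are unions of classes. By Alexander duality, $\beta_0(Y)+\beta_1(Y)=O(w^{2L})$.

A connected open subset of the plane with finite first Betti number $h$ is homeomorphic to the plane with $h$ points removed \cite{Richards}. So $Y$ is determined up to homeomorphism by the partition with parts $1+\beta_1(C)$, where $C$ runs over its components. There are $\exp(O(\sqrt N))$ partitions of integers at most $N$. This gives $\log\TE(\arch)=O(w^L)$.

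For the lower bound when $L=1$, take an odd integer $k\sim cw$, with $c>0$ a small constant. Use $\mathcal A_1=[k]$, $\mathcal A_2=\{0\}$, $M_1=J=1$ and $M_2=k$. Let $T$ be a PL function of $x_1$ with arbitrary values at the addresses. The total cost is $O(k)$. We obtain every histogram of $k$ values in $k-1$ bins, and there are $2^{\Omega(w)}$ of these.

When $L=2$, use the construction of Section \ref{sec:deep}, but take $r$ to be a large odd constant and attach a window only to the zone $(2,4)$. Shift the other zones below this window. The auxiliary cost $O(w/r+rk+\sqrt w)$ is at most $w/2$, so we may take $m_1=m_2=\lfloor w/2\rfloor$. We obtain every histogram of $\Theta(w^2)$ values in $R=k^2-1=\Theta(w^2)$ bins, and there are $2^{\Omega(w^2)}$ of these. In both cases Corollary \ref{cor:hist} completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Alon} N. Alon, \emph{The number of polytopes, configurations and real matroids}, Mathematika 33 (1986).
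\bibitem{BHLM} P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian, \emph{Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks}, J. Mach. Learn. Res. 20 (2019).
\bibitem{BMM} P. Bartlett, V. Maiorov and R. Meir, \emph{Almost linear VC-dimension bounds for piecewise polynomial networks}, Neural Comput. 10 (1998).
\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.
\bibitem{BV} S. Basu and N. Vorobjov, \emph{On the number of homotopy types of fibres of a definable map}, J. London Math. Soc. 76 (2007); arXiv:math/0605517.
\bibitem{BS} M. Bianchini and F. Scarselli, \emph{On the complexity of neural network classifiers: a comparison between shallow and deep architectures}, IEEE Trans. Neural Netw. Learn. Syst. 25 (2014).
\bibitem{Bjorner} A. Bj\"orner, \emph{Topological methods}, in Handbook of Combinatorics, Elsevier, 1995.
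\bibitem{EG} E. Ergen and M. Grillo, \emph{Topological expressivity of ReLU neural networks}, COLT 2024; arXiv:2310.11130.
\bibitem{GP} J. E. Goodman and R. Pollack, \emph{Upper bounds for configurations and polytopes in $\R^d$}, Discrete Comput. Geom. 1 (1986).
\bibitem{GL} J. E. Grigsby and K. Lindsey, \emph{On transversality of bent hyperplane arrangements and the topological expressiveness of ReLU neural networks}, SIAM J. Appl. Algebra Geom. 6 (2022); arXiv:2008.09052.
\bibitem{GS} W. Guss and R. Salakhutdinov, \emph{On characterizing the capacity of neural networks using algebraic topology}, arXiv:1802.04443.
\bibitem{Masden} M. Masden, \emph{Algorithmic determination of the combinatorial structure of the linear regions of ReLU neural networks}, arXiv:2207.07696.
\bibitem{Milnor} J. Milnor, \emph{On the Betti numbers of real varieties}, Proc. Amer. Math. Soc. 15 (1964).
\bibitem{MPCB} G. Mont\'ufar, R. Pascanu, K. Cho and Y. Bengio, \emph{On the number of linear regions of deep neural networks}, NeurIPS 2014.
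\bibitem{OK} S. Orevkov and V. Kharlamov, \emph{Asymptotic growth of the number of classes of real plane algebraic curves as the degree grows}, J. Math. Sci. 113 (2003).
\bibitem{PR} R. Pollack and M.-F. Roy, \emph{On the number of cells defined by a set of polynomials}, Mathematika 40 (1993).
\bibitem{Richards} I. Richards, \emph{On the classification of noncompact surfaces}, Trans. Amer. Math. Soc. 106 (1963).
\bibitem{Warren} H. Warren, \emph{Lower bounds for approximation by nonlinear manifolds}, Trans. Amer. Math. Soc. 133 (1968).
\bibitem{Yarotsky} D. Yarotsky, \emph{Error bounds for approximations with deep ReLU networks}, Neural Networks 94 (2017).
\end{thebibliography}

\end{document}
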